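# Homogeneity of tree-based tensor formats under rank-preserving polynomial automorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *'Geometry of tree-based tensor formats in tensor Banach spaces'*, Falcó, Hackbusch and Nouy describe tensors of fixed rank by exponentials of Laplacian-like maps. These are automorphisms of the whole tensor space that change the rank of no tensor. We ask whether tensors with the same tree-based rank are always related by an automorphism with this property. Assuming that tensor products and enough contractions are continuous, we prove that the connected components of the sets of fixed tree-based rank are exactly the orbits of an explicit group of polynomial automorphisms. A single automorphism moves finitely many distinct non-zero tensors to any distinct positions in their components. The only exceptions are explicit critical ranks, which occur only in finite dimension. We also determine all rank-preserving polynomial vector fields when the factors have finite dimensions larger than the degree. For infinite-dimensional factors, we deduce that trees are the only homogeneous formats among those defined by the Tucker rank and further matricisation ranks.

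*AMS Subject Classifications:* 15A69, 14R20, 46B28.

*Key words:* Tensor spaces, Tree-based tensors, Polynomial automorphisms, Infinite transitivity, Dirac–Frenkel variational principle.

## 1 Introduction

Optimisation and model reduction with low-rank tensors rely on the geometry of sets of fixed rank [7, 8, 11, 13]. For matrices, this geometry comes from a group. Row and column operations act on all matrices, and their orbits are the sets of fixed rank.

Let $\mathbf V_D=V_1\otimes\dots\otimes V_d$ with $D=\{1,\dots,d\}$, and let $T_D$ be a dimension partition tree. The space $\mathbf V_D$ is the disjoint union of the sets $\mathcal{FT}_{\mathfrak r}$ of tensors with fixed tree-based rank $\mathfrak r$. In [4, 5], Falcó, Hackbusch and Nouy construct charts from exponentials of Laplacian-like maps $\sum_j L_j\otimes\mathbf{id}_{[j]}$. Such an exponential is defined on the whole space and preserves all the sets $\mathcal{FT}_{\mathfrak r}$ at once. This suggests a question: *is there a group of automorphisms of the tensor space whose orbits are the sets $\mathcal{FT}_{\mathfrak r}$, or their connected components?* Changes of basis in the factors are not enough. The tensors of Tucker rank $(n,n,n)$ in $\mathbb C^n\otimes\mathbb C^n\otimes\mathbb C^n$ depend on $n^3$ parameters, and the changes of basis on $3n^2$.

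In this paper we give a positive answer by means of polynomial shears, over $\mathbb R$ and $\mathbb C$ and under the assumptions (A1)–(A2) below on the norms. Shears and homotheties generate a group whose orbits are the connected components of the sets $\mathcal{FT}_{\mathfrak r}$. Away from certain critical ranks, the shears alone move any finite number of distinct non-zero tensors independently, even if their ranks differ. At a critical rank this fails already for two tensors (Theorem 5.4).

We then describe all polynomial vector fields that preserve an arbitrary family of matricisation ranks, for factors whose finite dimensions exceed the degree (Theorem 6.2). For infinite-dimensional factors and families containing the singletons, it follows that homogeneity characterises trees (Theorem 6.5).

The closest earlier result is the collective infinite transitivity theorem for matrices of Arzhantsev, Flenner, Kaliman, Kutzschebauch and Zaidenberg [1, Theorem 3.3], which follows work of Reichstein [12]. We borrow from [1] the device of multiplying a locally nilpotent field by one of its invariants. The formulation on real connected components appears, for other varieties, in [10]. The automorphisms used for matrices in [1] are row and column operations with polynomial coefficients. Their tensor analogues never leave an orbit of $\prod_jGL(V_j)$, so a different construction is needed.

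Jacobsson [9] obtains homogeneous structures under $\prod_jGL(V_j)$ for special Tucker and tensor-train ranks. Linear preservers of tensor varieties are studied in [6, 15]. The manifold structure of $\mathcal{FT}_{\mathfrak r}$ is the subject of [3, 5, 8, 13], and we do not claim it as new. To our knowledge, the results above on non-linear automorphisms and vector fields are new for $d\ge3$, even for the Tucker format.

The paper is organised as follows. Section 2 fixes the framework, and Section 3 describes the tangent spaces of tree-based formats. The shears are constructed in Section 4, and homogeneity is proved in Section 5. Section 6 contains the classification of vector fields, the converse theorem, and a consequence for the Dirac–Frenkel principle.

## 2 Preliminary results

Let $\mathbb K\in\{\mathbb R,\mathbb C\}$ and $d\ge2$, and let $V_j$, $j\in D$, be non-zero vector spaces over $\mathbb K$. For $\beta\subset D$ we write $\beta^c=D\setminus\beta$ and denote by $\mathbf V_\beta=\bigotimes_{j\in\beta}V_j$ the algebraic tensor space, with $\mathbf V_\emptyset=\mathbb K$. We identify $j$ with $\{j\}$.

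Fix spaces $V_j'$ of linear functionals separating the points of $V_j$, and put $\mathbf V_\beta'=\bigotimes_{j\in\beta}V_j'$. For $\gamma\subset\beta$, $\varphi\in\mathbf V'_\gamma$ and $y\in\mathbf V_\beta$, the contraction is denoted by $\langle\varphi,y\rangle\in\mathbf V_{\beta\setminus\gamma}$. Throughout, we assume that the spaces $\mathbf V_\beta$ carry norms with the following properties.

- **(A1)** The tensor product $\mathbf V_\beta\times\mathbf V_\gamma\to\mathbf V_{\beta\cup\gamma}$ is continuous for disjoint $\beta,\gamma$.
- **(A2)** The contraction $\langle\psi,\cdot\rangle:\mathbf V_\beta\to\mathbf V_{\beta\setminus j}$ is continuous for $j\in\beta$ and $\psi\in V_j'$.

These assumptions hold in finite dimension. They hold for the Hilbert, injective and projective norms, with $V_j'$ the continuous dual. They also hold for $L^p$ and Sobolev norms on product domains, with $V_j'$ given by test functions. The tensor Banach space $\overline{\mathbf V}_D$ is the completion of $\mathbf V_D$.

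We recall some facts from [2, 7]. For $\emptyset\ne\beta\subset D$, the *minimal subspace*
$$U_\beta(\mathbf v)=\{\langle\varphi,\mathbf v\rangle:\varphi\in\mathbf V'_{\beta^c}\}$$
is the smallest subspace $U$ with $\mathbf v\in U\otimes\mathbf V_{\beta^c}$. Its dimension $r_\beta(\mathbf v)$ is the $\beta$-rank. This rank is lower semicontinuous, and it equals $r_{\beta^c}(\mathbf v)$ if $\beta\neq D$. Moreover,
$$U_\gamma(\mathbf v)\subset U_\beta(\mathbf v)\otimes\mathbf V_{\gamma\setminus\beta}\qquad\text{for }\beta\subset\gamma. \tag{2.1}$$
Hence $U_\gamma(\mathbf v)\subset\bigotimes_{\beta\in\mathcal P}U_\beta(\mathbf v)$ for every partition $\mathcal P$ of $\gamma$.

For a non-empty proper subset $\beta$ of $D$, put
$$\mathbf Z_\beta(\mathbf v)=U_\beta(\mathbf v)\otimes\mathbf V_{\beta^c}+\mathbf V_\beta\otimes U_{\beta^c}(\mathbf v).$$
In finite dimension, the tensors near $\mathbf v$ with the same $\beta$-rank form a manifold with tangent space $\mathbf Z_\beta(\mathbf v)$. This manifold is the zero set of a Schur complement, whose derivative at $\mathbf v$ has kernel $\mathbf Z_\beta(\mathbf v)$.

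A *finite tensor subspace* is a space $\mathbf H=\bigotimes_jH_j$ with finite-dimensional $H_j\subset V_j$. The restriction map $V_j'\to H_j^*$ is onto. So there are projections $P_j=\sum_a\psi_{j,a}(\cdot)e_{j,a}$ onto $H_j$, where $(e_{j,a})_a$ is a basis of $H_j$ and $\psi_{j,a}\in V_j'$. The projection $P=\bigotimes_jP_j$ onto $\mathbf H$ is continuous and increases no rank.

A map $\mathbf V_D\to\mathbf V_D$ is *polynomial* if it is a finite sum of maps $\mathbf v\mapsto G(\mathbf v,\dots,\mathbf v)$ with $G$ multilinear. If these multilinear maps are continuous, it extends to $\overline{\mathbf V}_D$.

**Definition 2.1.** Let $\mathcal F$ be a family of non-empty subsets of $D$. The group $\operatorname{Aut}(\mathbf V_D,\mathcal F)$ consists of the polynomial bijections $\Phi$ of $\mathbf V_D$ with polynomial inverse such that
$$r_\beta(\Phi(\mathbf v))=r_\beta(\mathbf v)\qquad\text{for all }\mathbf v\in\mathbf V_D,\ \beta\in\mathcal F.$$

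The automorphisms that we construct are continuous. Our negative results do not require continuity.

## 3 The tree-based format and its tangent spaces

A *dimension partition tree* $T_D$ is a tree of non-empty subsets of $D$ with root $D$ and with the singletons as leaves. The sons $S(\alpha)$ of each other vertex $\alpha$, called *interior*, form a partition of $\alpha$ into at least two sets. For $\mathfrak r=(r_\alpha)_{\alpha\in T_D}$, let
$$\mathcal{FT}_{\mathfrak r}=\{\mathbf v\in\mathbf V_D: r_\alpha(\mathbf v)=r_\alpha\text{ for all }\alpha\in T_D\},$$
with the topology of the norm. We consider only *admissible* ranks, for which this set is non-empty, and we put $r_{\alpha^c}=r_\alpha$ for $\alpha\ne D$.

**Definition 3.1.** The *star* of an interior vertex is the partition of $D$ given by $\mathcal Q_\alpha=S(\alpha)\cup\{\alpha^c\}$ for $\alpha\ne D$, and by $\mathcal Q_D=S(D)$. We define
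$$\mathbf C_\alpha(\mathbf v)=\bigotimes_{\beta\in\mathcal Q_\alpha}U_\beta(\mathbf v)\quad(\alpha\text{ interior}),\qquad \mathbf C_j(\mathbf v)=V_j\otimes U_{j^c}(\mathbf v)\quad(j\in D),$$
and $\mathbf Z(\mathbf v)=\bigcap_{\delta\in T_D\setminus\{D\}}\mathbf Z_\delta(\mathbf v)$.

Observe that $\mathbf v\in\mathbf C_\alpha(\mathbf v)$ for every $\alpha\in T_D$.

**Lemma 3.2.** *If $\alpha\in T_D$ and $\mathbf z\in\mathbf C_\alpha(\mathbf v)$, then $\mathbf z\in\mathbf Z(\mathbf v)$ and $r_\delta(\mathbf z)\le r_\delta(\mathbf v)$ for all $\delta\in T_D$.*

*Proof.* The rank inequality is trivial for $\delta=D$, so let $\delta\ne D$. If $\alpha$ is a leaf, one of $\delta,\delta^c$ lies in $\alpha^c$. If $\alpha$ is interior, one of them lies in a member of $\mathcal Q_\alpha$. Indeed, either $\delta$ lies in a son of $\alpha$, or $\delta\subset\alpha^c$, or $\delta^c\subset\alpha^c$. By (2.1), $\mathbf z\in U_\gamma(\mathbf v)\otimes\mathbf V_{\gamma^c}$ for $\gamma=\delta$ or $\gamma=\delta^c$. Both assertions follow. ∎

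The next proposition is a form of the familiar description of tangent vectors as variations of one component at a time [8, 11, 13].

**Proposition 3.3.** *For every $\mathbf v\in\mathbf V_D$ we have $\mathbf Z(\mathbf v)=\sum_{\alpha\in T_D}\mathbf C_\alpha(\mathbf v)$.*

*Proof.* One inclusion is Lemma 3.2. For the other, list $T_D\setminus\{D\}$ as $\alpha_1,\dots,\alpha_M$, with each vertex after its descendants. Let $\Pi_\alpha$ be a linear projection of $\mathbf V_\alpha$ onto $U_\alpha(\mathbf v)$, tensored with the identity of $\mathbf V_{\alpha^c}$. Given $\mathbf z_0\in\mathbf Z(\mathbf v)$, put $\mathbf z_i=\Pi_{\alpha_i}\mathbf z_{i-1}$.

Let $\alpha=\alpha_i$. Each earlier vertex lies in $\alpha$ or in $\alpha^c$, so by (2.1) its projection maps $\mathbf Z_\alpha(\mathbf v)$ into itself. Thus $\mathbf z_{i-1}\in\mathbf Z_\alpha(\mathbf v)$, and
$$\mathbf z_{i-1}-\mathbf z_i\in\mathbf V_\alpha\otimes U_{\alpha^c}(\mathbf v).$$
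If $\alpha$ is interior, the vertices listed between a son $\beta$ and $\alpha$ are disjoint from $\beta$. Hence $\mathbf z_{i-1}$ lies in $\bigl(\bigotimes_{\beta\in S(\alpha)}U_\beta(\mathbf v)\bigr)\otimes\mathbf V_{\alpha^c}$, and so does $\mathbf z_i$ by (2.1). In both cases $\mathbf z_{i-1}-\mathbf z_i\in\mathbf C_\alpha(\mathbf v)$. Likewise $\mathbf z_M\in\mathbf C_D(\mathbf v)$. Summing over $i$ proves the proposition. ∎

**Definition 3.4.** A tuple of positive integers is *square* if one entry is the product of the others. A non-zero admissible rank $\mathfrak r$ is *critical* if $r_j=\dim V_j$ for all $j\in D$ and $(r_\beta)_{\beta\in\mathcal Q_\alpha}$ is square for every interior vertex $\alpha$.

**Example 3.5.** For $d=2$, the tensors of critical rank are the invertible square matrices. If one factor is infinite-dimensional, no rank is critical.

## 4 Rank-preserving shears

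A polynomial map $F:\mathbf V_D\to\mathbf V_D$ is called a *shear* if
$$F(\mathbf v+tF(\mathbf v))=F(\mathbf v)\qquad\text{for all }\mathbf v\in\mathbf V_D,\ t\in\mathbb K.$$
Its flow $\exp(tF)=\mathrm{id}+tF$ is then a one-parameter group of polynomial automorphisms. We also write $\exp(t\,\mathrm{id})=e^t\,\mathrm{id}$ for the homotheties.

We introduce three families of *basic fields*. Each field comes with a linear map $\ell$.

**Type I.** For $j\in D$, $\psi\in V_j'$ and $a,b\in V_j$, put
$$\ell(\mathbf v)=\langle\psi,\mathbf v\rangle,\qquad F(\mathbf v)=(\psi(a)b-\psi(b)a)\otimes\ell(\mathbf v).$$
These are nilpotent Laplacian-like maps.

For the other two types, choose an interior vertex $\alpha$, a set $\beta\in\mathcal Q_\alpha$ and $\varphi\in\mathbf V'_{\beta^c}$. Put $\ell(\mathbf v)=\langle\varphi,\mathbf v\rangle\in U_\beta(\mathbf v)$ and, for $p,q\in\mathbf V'_\beta$,
$$y_{p,q}(\mathbf v)=p(\ell(\mathbf v))\,\langle q,\mathbf v\rangle-q(\ell(\mathbf v))\,\langle p,\mathbf v\rangle\ \in\ U_{\beta^c}(\mathbf v).$$

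**Type II.** Put $F(\mathbf v)=\ell(\mathbf v)\otimes y_{p,q}(\mathbf v)$.

**Type III.** For each $\gamma\in\mathcal Q_\alpha\setminus\{\beta\}$ choose $p_\gamma,q_\gamma\in\mathbf V'_\beta$ and $\chi_\gamma\in\mathbf V'_{(\beta\cup\gamma)^c}$, and let
$$z(\mathbf v)=\bigotimes_{\gamma\in\mathcal Q_\alpha\setminus\{\beta\}}\langle\chi_\gamma,y_{p_\gamma,q_\gamma}(\mathbf v)\rangle .$$
Define $\tilde z$ in the same way from a second choice of $p_\gamma,q_\gamma,\chi_\gamma$, and put
$$F(\mathbf v)=\ell(\mathbf v)\otimes\bigl(\varphi(z(\mathbf v))\,\tilde z(\mathbf v)-\varphi(\tilde z(\mathbf v))\,z(\mathbf v)\bigr).$$

The three types are homogeneous of degrees $1$, $3$ and $4\,\#\mathcal Q_\alpha-3$. For a binary tree the degree is thus at most $9$, whatever the ranks and dimensions.

**Definition 4.1.** An *elementary field* is a product $(h\circ\ell)F$, where $F$ is a basic field with linear map $\ell:\mathbf V_D\to\mathbf V_\gamma$ and $h$ is a polynomial in finitely many functionals of $\mathbf V'_\gamma$.

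**Proposition 4.2.** *Every elementary field is a shear. Its flow lies in $\operatorname{Aut}(\mathbf V_D,T_D)$ and extends to a group of continuous polynomial automorphisms of $\overline{\mathbf V}_D$.*

*Proof.* We first show that, for a basic field $F$, both $\ell$ and $F$ are constant on the line $\mathbf v+\mathbb KF(\mathbf v)$. For type I this follows from $\ell(F(\mathbf v))=0$.

For types II and III we have $F(\mathbf v)=u\otimes g$ with $u=\ell(\mathbf v)$ and $\varphi(g)=0$. For type II, the last equality holds because $\varphi(y_{p,q}(\mathbf v))=p(u)q(u)-q(u)p(u)$. Therefore $\ell(\mathbf v+t\,u\otimes g)=u$, and for all $p,q$,
$$y_{p,q}(\mathbf v+t\,u\otimes g)=y_{p,q}(\mathbf v)+t\bigl(p(u)q(u)-q(u)p(u)\bigr)g=y_{p,q}(\mathbf v).$$
The field $F$ is a function of $\ell$ and the maps $y_{p,q}$, so it is constant on the line. It follows that $\tilde F=(h\circ\ell)F$ is a shear.

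By construction $\mathbf v+t\tilde F(\mathbf v)\in\mathbf C_\alpha(\mathbf v)$, with $\alpha=j$ for type I. By Lemma 3.2, $\exp(t\tilde F)$ increases no rank of the tree. Neither does its inverse $\exp(-t\tilde F)$, so these ranks are preserved. Continuity follows from (A1)–(A2), and the group law extends to $\overline{\mathbf V}_D$ by density. ∎

We denote by $\mathcal G$ the group generated by the flows of the elementary fields. By extending functionals, every basic or elementary field of a finite tensor subspace is the restriction of such a field on $\mathbf V_D$.

It remains to show that there are enough shears at every tensor, including the degenerate ones. Let $c\in\mathbf U=U_1\otimes\dots\otimes U_k$, $k\ge2$, have *full rank*, which means that its minimal subspaces are the $U_i$. Let $r_i=\dim U_i\geq1$. For $0\ne u\in U_i$, put
$$Y_i(u)=\{\langle q,c\rangle:q\in U_i^*,\ q(u)=0\},\qquad \widehat Y_i(u)=\bigotimes_{l\ne i}\ \sum_{y\in Y_i(u)}U_l(y).$$
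Then $Y_i(u)\subset\widehat Y_i(u)$ and $\dim Y_i(u)=r_i-1$. Traceless operators of rank one span $\mathfrak{sl}(U_i)$, so $\sum_uu\otimes Y_i(u)=\mathfrak{sl}(U_i)c$. Define
$$\mathcal N(c)=\sum_{i,\,u}u\otimes Y_i(u)\ +\sum_{i,\,u:\ \dim\widehat Y_i(u)>r_i}u\otimes\widehat Y_i(u).$$

**Lemma 4.3.** *For every full-rank tensor $c$ we have $\mathcal N(c)+\mathbb Kc=\mathbf U$. If $(r_1,\dots,r_k)$ is not square, then $\mathcal N(c)=\mathbf U$ for a dense set of full-rank tensors.*

*Proof.* If $r_i=\prod_{l\ne i}r_l$, the $i$-th matricisation of $c$ is invertible. Then $\mathbf U=\mathfrak{gl}(U_i)c=\mathfrak{sl}(U_i)c+\mathbb Kc$. This covers $k=2$, and we continue by induction on $k$.

Suppose that the tuple is not square and that $r_1$ is its largest entry. Then $2\le r_1<\prod_{l\ge2}r_l$. For $l\ge2$, let
$$R_l=\bigotimes_{i\ne1,l}U_i,\qquad M_l=\{\langle p,c\rangle:p\in U_l^*\}\subset U_1\otimes R_l,$$
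so that $\dim M_l=r_l$. A functional $p\in U_l^*$ annihilates the $l$-th factor of $\widehat Y_1(u)$ if and only if $\langle p,c\rangle\in u\otimes R_l$. Hence this factor equals $U_l$ if and only if
$$M_l\cap(u\otimes R_l)=\{0\}. \tag{4.1}$$
This is a Zariski open condition on $u\neq0$.

*Case 1: for each $l\geq 2$, some $u$ satisfies (4.1).* Then $\widehat Y_1(u)=\bigotimes_{l\ge2}U_l$ for a dense set of vectors $u$. This space has dimension larger than $r_1$, so $\mathcal N(c)=\mathbf U$.

*Case 2: for some $l$, say $l=2$, no $u$ satisfies (4.1).* Take a basis $(u_a)$ of $U_1$ and non-zero tensors $u_a\otimes w_a\in M_2$. They are independent and $r_2\le r_1$, so they form a basis of $M_2$. There is also a non-zero tensor $(\sum_au_a)\otimes w\in M_2$. Its expansion in this basis shows that every $w_a$ is proportional to $w$. Thus $M_2=U_1\otimes w$, $r_2=r_1$, and
$$c=X\otimes w,$$
with $X\in U_1\otimes U_2$ invertible and $w$ of full rank in $R_2$. Since the tuple is not square, $\dim R_2>1$. As $w$ has full rank, at least two factors of $R_2$ have dimension at least $2$. So $\dim R_2\ge4$.

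We use superscripts for the spaces attached to $X$ and $w$. The space $\widehat Y_1(u)=Y_1^X(u)\otimes R_2$ has dimension at least $4(r_1-1)>r_1$. Hence
$$(\mathfrak{sl}(U_1)X)\otimes R_2\subset\mathcal N(c).$$
If $i\ge3$ and $r_i\ge2$, then $\widehat Y_i(u)=U_1\otimes U_2\otimes\widehat Y_i^w(u)$ has dimension at least $4(r_i-1)>r_i$. Indices with $r_i=1$ contribute nothing to $\mathcal N(w)$. Hence $X\otimes\mathcal N(w)\subset\mathcal N(c)$.

By induction, $\mathcal N(w)+\mathbb Kw=R_2$. Since $U_1\otimes U_2=\mathfrak{sl}(U_1)X+\mathbb KX$, the first assertion follows.

Finally, a tensor in Case 2 is a matrix of rank one in some $(U_1\otimes U_l)\otimes R_l$, where both sides have dimension at least $4$. Such tensors are nowhere dense, which proves the second assertion. ∎

Let $\mathbf B(\mathbf v)\subset\mathbf Z(\mathbf v)$ be the span of the values of the basic fields at $\mathbf v$. We call $\mathbf v$ *regular* if $\mathbf B(\mathbf v)=\mathbf Z(\mathbf v)$.

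**Proposition 4.4.** *Assume that all $V_j$ are finite-dimensional. Then $\mathbf B(\mathbf v)+\mathbb K\mathbf v=\mathbf Z(\mathbf v)$ for every $\mathbf v\neq0$. If $\mathfrak r\neq0$ is not critical, the regular tensors are dense in $\mathcal{FT}_{\mathfrak r}$.*

*Proof.* The values of type I at the leaf $j$ span $\mathfrak{sl}(V_j)\mathbf v$, and $\mathbf C_j(\mathbf v)=\mathfrak{sl}(V_j)\mathbf v+\mathbb K\mathbf v$.

Let $\alpha$ be interior, and regard $\mathbf v$ as a full-rank tensor of $\mathbf C_\alpha(\mathbf v)$. We claim that $\mathcal N(\mathbf v)\subset\mathbf B(\mathbf v)$. Fix $\beta\in\mathcal Q_\alpha$ and $0\ne u\in U_\beta(\mathbf v)$, and write $Y=Y_\beta(u)$ and $\widehat Y=\widehat Y_\beta(u)$. Expand $\mathbf v=\sum_au_a\otimes s_a$ in a basis of $U_\beta(\mathbf v)$ with $u_1=u$. The $s_a$ are independent, $Y=\operatorname{span}\{s_a:a\ge2\}$, and
$$\langle\varphi,\mathbf v\rangle=u\quad\Longleftrightarrow\quad\varphi(s_1)=1\ \text{ and }\ \varphi|_Y=0. \tag{4.2}$$

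For any such $\varphi$, the vectors $y_{p,q}(\mathbf v)$ fill $Y$, and the vectors $z(\mathbf v)$ span $\widehat Y$. So type II gives $u\otimes Y$. Type III gives $u\otimes(\widehat Y\cap\ker\varphi)$, provided that $\varphi|_{\widehat Y}\ne0$.

Suppose that $\dim\widehat Y>r_\beta$, that is, $\dim(\widehat Y/Y)\ge2$. The functionals (4.2) induce all of $(\widehat Y/Y)^*$ if $s_1\notin\widehat Y$. Otherwise they induce an affine hyperplane not containing zero. In either case, two of them have independent restrictions to $\widehat Y$. The kernels of these restrictions span $\widehat Y$, so $u\otimes\widehat Y\subset\mathbf B(\mathbf v)$. This proves the claim. Lemma 4.3 and Proposition 3.3 now give the first assertion.

If $r_j<\dim V_j$ for some $j$, there is a traceless operator on $V_j$ that is the identity on $U_j(\mathbf v)$. Then every $\mathbf v\in\mathcal{FT}_{\mathfrak r}$ lies in $\mathbf B(\mathbf v)$ and is regular.

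Otherwise, if $\mathfrak r$ is not critical, the ranks at some star $\mathcal Q_\alpha$ are not square. By Lemma 3.2 and semicontinuity, every $c\in\mathbf C_\alpha(\mathbf v)$ near $\mathbf v$ lies in $\mathcal{FT}_{\mathfrak r}$ and satisfies $\mathbf C_\alpha(c)=\mathbf C_\alpha(\mathbf v)$. By Lemma 4.3, a dense set of these tensors satisfies $c\in\mathcal N(c)\subset\mathbf B(c)$. They are regular. ∎

## 5 The homogeneity of the tree-based format

### 5.1 Charts given by ambient automorphisms

**Lemma 5.1.** *Assume that all $V_j$ are finite-dimensional, and let $0\ne\mathbf v\in\mathcal{FT}_{\mathfrak r}$. There are fields $F_1,\dots,F_N$, all basic except that $F_1$ may be the identity, such that*
$$\Psi(t)=\exp(t_1F_1)\circ\dots\circ\exp(t_NF_N)(\mathbf v)$$
*is an embedding of a neighbourhood of $0\in\mathbb K^N$ onto a neighbourhood of $\mathbf v$ in $\mathcal{FT}_{\mathfrak r}$. In particular, $\mathcal{FT}_{\mathfrak r}$ is a submanifold with tangent space $\mathbf Z(\mathbf v)$.*

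*Proof.* By Proposition 4.4, we can choose the fields so that their values at $\mathbf v$ form a basis of $\mathbf Z(\mathbf v)$. The map $\Psi$ takes values in $\mathcal{FT}_{\mathfrak r}$. If $\pi$ is a linear projection onto $\mathbf Z(\mathbf v)$, then $\pi\circ\Psi$ is a local diffeomorphism at $0$.

Near $\mathbf v$, the set $\mathcal{FT}_{\mathfrak r}$ is the zero set of the map $g$ that collects the Schur complements, and $\ker g'(\mathbf v)=\mathbf Z(\mathbf v)$. So $(\pi,g)$ is an immersion at $\mathbf v$, and $\pi$ is injective on $\mathcal{FT}_{\mathfrak r}$ near $\mathbf v$. Consequently $\mathbf w=\Psi\bigl((\pi\circ\Psi)^{-1}(\pi\mathbf w)\bigr)$ for all $\mathbf w\in\mathcal{FT}_{\mathfrak r}$ near $\mathbf v$. ∎

We return to arbitrary dimensions. Given $0\neq\mathbf v\in\mathcal{FT}_{\mathfrak r}$, let $H_j=U_j(\mathbf v)$, take $\mathbf H$, $P_j$ and $P$ as in Section 2, and put $W_j=\ker P_j$. As in [4, 5], we extend a linear map $L_j\in\mathcal L(H_j,W_j)$ by zero on $W_j$. We identify a tuple $(L_j)_j$ with $L=\sum_jL_j\otimes\mathbf{id}_{[j]}$, where $\mathbf{id}_{[j]}$ is the identity of $\mathbf V_{j^c}$.

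Then $\exp(L)=\bigotimes_j(\mathrm{id}+L_j)$ belongs to $\mathcal G$. Indeed, $\mathrm{id}+L_j$ is the product of the maps $\mathrm{id}+\psi_{j,a}(\cdot)L_je_{j,a}$, which give flows of type I. Apply Lemma 5.1 in $\mathbf H$, and extend the resulting fields $F_i$ to $\mathbf V_D$.

**Theorem 5.2.** *For every sufficiently small open neighbourhood $\Omega$ of $0\in\mathbb K^N$, the map*
$$(L,t)\longmapsto\exp(L)\circ\exp(t_1F_1)\circ\dots\circ\exp(t_NF_N)(\mathbf v)$$
*is a bijection from $\bigl(\prod_j\mathcal L(H_j,W_j)\bigr)\times\Omega$ onto an open neighbourhood of $\mathbf v$ in $\mathcal{FT}_{\mathfrak r}$.*

*Proof.* By Lemma 5.1 and semicontinuity, $\Psi(\Omega)$ is open among the tensors of $\mathbf H$ with tree-based rank at most $\mathfrak r$. Hence
$$\mathcal W=\{\mathbf w\in\mathcal{FT}_{\mathfrak r}:P\mathbf w\in\Psi(\Omega)\}$$
is open in $\mathcal{FT}_{\mathfrak r}$. Our map takes values in $\mathcal W$, because $P\exp(L)$ is the identity on $\mathbf H$.

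Let $\mathbf w\in\mathcal W$. Then $H_j=U_j(P\mathbf w)\subset P_jU_j(\mathbf w)$. Comparing dimensions, we see that $U_j(\mathbf w)$ is the graph of a unique $L_j\in\mathcal L(H_j,W_j)$. The map $(\mathrm{id}+L_j)P_j$ fixes this graph pointwise, so $\mathbf w=\exp(L)P\mathbf w$. Finally, $t$ is determined by $P\mathbf w$, and $L$ by the spaces $U_j(\mathbf w)$. ∎

**Remark 5.3.** The charts proposed in [5] have the form $(L,\mathbf u)\mapsto\exp(L)\mathbf u$. There $\mathbf u\in\mathbf C_D(\mathbf v)$, and $L$ has the above form for every level of the tree simultaneously. In general these charts do not cover a neighbourhood of $\mathbf v$. Take $d=4$, $V_j=\mathbb K^2$, $S(D)=\{\{1,2\},\{3,4\}\}$, and all ranks below the root equal to $2$. Then $W_j=\{0\}$, so $L=0$ and the chart has dimension $4$. But $\mathcal{FT}_{\mathfrak r}$ is open in the $12$-dimensional manifold of $4\times4$ matrices of rank two. We do not use that atlas.

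### 5.2 Transitivity

**Theorem 5.4.** *Let $T_D$ be a dimension partition tree, and assume (A1)–(A2).*

*(a) The orbits in $\mathbf V_D$ of the group generated by $\mathcal G$ and the homotheties $e^t\,\mathrm{id}$, $t\in\mathbb K$, are the connected components of the sets $\mathcal{FT}_{\mathfrak r}$.*

*(b) Let $(\mathbf v_1,\dots,\mathbf v_n)$ and $(\mathbf w_1,\dots,\mathbf w_n)$ be two tuples, each consisting of distinct non-zero tensors. Suppose that, for each $i$, the tensors $\mathbf v_i$ and $\mathbf w_i$ lie in the same component of a set $\mathcal{FT}_{\mathfrak r^i}$ with $\mathfrak r^i$ not critical. Then there is $\Phi\in\mathcal G$ with $\Phi(\mathbf v_i)=\mathbf w_i$ for all $i$.*

*(c) If $\mathfrak r$ is critical and $\mathbf v\in\mathcal{FT}_{\mathfrak r}$, then no element of $\operatorname{Aut}(\mathbf V_D,T_D)$ maps $(\mathbf v,2\mathbf v)$ to $(\mathbf v,3\mathbf v)$.*

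*Proof.* (a) The zero tensor is fixed. By Theorem 5.2, every other orbit is open in its set $\mathcal{FT}_{\mathfrak r}$, and hence also closed in it. Two points of an orbit are joined in that orbit by finitely many arcs of flows. This proves (a). Note that such a path lies in a finite tensor subspace.

(b) Choose a finite tensor subspace $\mathbf H$ containing such a path from $\mathbf v_i$ to $\mathbf w_i$ for each $i$. Take $H_j=V_j$ if $V_j$ is finite-dimensional, and $\dim H_j>\max_ir_j^i$ otherwise. The ranks remain non-critical in $\mathbf H$, and the elementary fields of $\mathbf H$ extend to $\mathbf V_D$. We may therefore assume that $\mathbf V_D$ is finite-dimensional.

Let $\mathcal M_i$ be the component of $\mathbf v_i$. It has dimension at least $2$, because some $\mathbf C_\alpha(\mathbf v_i)$ does when the rank is not critical. Let $\mathcal X\subset\prod_i\mathcal M_i$ be the set of tuples with distinct entries. It is the complement of finitely many closed submanifolds of codimension at least $2$, so it is connected. It suffices to show that every $\mathcal G$-orbit in $\mathcal X$ is open.

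First, *every orbit contains a tuple of regular tensors.* Regularity is an open condition on $\mathcal M_i$, and it is dense by Proposition 4.4. It is also invariant under homotheties, since the basic fields are homogeneous. So in the chart of Lemma 5.1 there are arbitrarily small $t$ with $\Psi(t)$ regular, and the tensor stays regular if a leading homothety is omitted. Thus any entry of a tuple can be made regular by flows in $\mathcal G$ with arbitrarily small times. We treat the entries in turn, with times so small that the earlier entries stay regular.

Second, *the orbit of a regular tuple $(\mathbf x_1,\dots,\mathbf x_n)\in\mathcal X$ is open.* Fix $i$. For each type and each choice of vertices, the basic fields depend polynomially on parameters ranging over a vector space. The conditions
$$\ell(\mathbf x_i)\ne\ell(\mathbf x_l)\qquad\text{for all }l\ne i$$
exclude only finitely many proper subspaces of parameters. So the values at $\mathbf x_i$ of the basic fields satisfying them still span $\mathbf B(\mathbf x_i)=\mathbf Z(\mathbf x_i)$.

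For each such field $F$, choose a polynomial $h$ equal to $1$ at $\ell(\mathbf x_i)$ and to $0$ at all $\ell(\mathbf x_l)$, $l\neq i$. At our tuple, the elementary field $(h\circ\ell)F$ induces the tangent vector
$$(0,\dots,0,F(\mathbf x_i),0,\dots,0).$$
As $i$ and $F$ vary, these vectors span the tangent space of $\mathcal X$. By the inverse function theorem, a composition of their flows covers a neighbourhood of the tuple. This proves (b).

(c) Here all $V_j$ are finite-dimensional. We may take $\mathbb K=\mathbb C$. Indeed, the statement that $\Phi$ maps tensors of $\alpha$-rank at most $s$ to such tensors is a system of polynomial identities in the two factors of a rank decomposition. It survives complexification, for both $\Phi$ and $\Phi^{-1}$.

Fix bases of the $V_j$. For $\mathbf w\in\mathcal{FT}_{\mathfrak r}$ we have $U_j(\mathbf w)=V_j$. Choose a basis of $U_\alpha(\mathbf w)$ for each interior $\alpha\neq D$, and take $\mathbf w$ as basis of $U_D(\mathbf w)$. Expand the basis at each interior vertex $\alpha$ in the product basis of its sons. The resulting array is the coordinate array of $\mathbf w$ in $\mathbf C_\alpha(\mathbf w)$ for suitable bases, so it has full rank.

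Since $\mathfrak r$ is critical, a fixed matricisation of this array is square, of size $s_\alpha$ say, with determinant $\Delta_\alpha\ne0$. Put
$$\mu=\prod_\alpha s_\alpha,\qquad\vartheta(\mathbf w)=\prod_\alpha\Delta_\alpha^{\mu/s_\alpha},$$
where the products run over the interior vertices. Let $\beta$ be an interior son of $\alpha$. A change of basis $g$ in $U_\beta(\mathbf w)$ multiplies $\Delta_\beta$ by $(\det g)^{s_\beta/r_\beta}$ and $\Delta_\alpha$ by $(\det g)^{-s_\alpha/r_\beta}$. Hence $\vartheta$ is well defined. It has no zeros and is homogeneous of degree $\mu$.

On a Zariski neighbourhood of any point of $\mathcal{FT}_{\mathfrak r}$, the bases can be taken to be fixed contractions of $\mathbf w$. So $\vartheta$ is rational without poles. Along a polynomial curve $\mathbb C\to\mathcal{FT}_{\mathfrak r}$, it is a rational function without zeros or poles, and therefore constant.

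Let $\Phi\in\operatorname{Aut}(\mathbf V_D,T_D)$. Since $\Phi(0)=0$, the map $\Phi_t(\mathbf w)=\Phi(t\mathbf w)/t$ is polynomial in $t$, and $\Phi_0$ is linear and invertible. The maps $\Phi_t$ with $t\ne0$ preserve the tree-based rank. By semicontinuity, applied also to $\Phi^{-1}$, so does $\Phi_0$. Thus $\vartheta(\Phi(\mathbf w))=\vartheta(\Phi_0\mathbf w)$ on $\mathcal{FT}_{\mathfrak r}$, and
$$\vartheta(\Phi(2\mathbf v))=2^\mu\,\vartheta(\Phi(\mathbf v)).$$
This is incompatible with $\Phi(\mathbf v)=\mathbf v$ and $\Phi(2\mathbf v)=3\mathbf v$. ∎

**Remark 5.5.** Over $\mathbb C$, the sets $\mathcal{FT}_{\mathfrak r}$ are connected, so they are themselves the orbits in (a). Indeed, in a finite tensor subspace, the tensors of rank at most $\mathfrak r$ form an irreducible variety, being the image of a polynomial parametrisation. Those of rank $\mathfrak r$ form a Zariski open subset of it.

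## 6 The vector fields that preserve ranks

Let $\mathcal F$ be any family of non-empty proper subsets of $D$. A polynomial field $F$ *preserves the $\mathcal F$-ranks* if $F(\mathbf v)\in\mathbf Z_\beta(\mathbf v)$ for all $\mathbf v\in\mathbf V_D$ and $\beta\in\mathcal F$. In finite dimension, this means that its local flow preserves these ranks. The property forces $F(0)=0$. It passes to the homogeneous components of $F$, because $\mathbf Z_\beta(t\mathbf v)=\mathbf Z_\beta(\mathbf v)$ for $t\ne0$.

**Definition 6.1.** Let $D$ be the disjoint union of possibly empty sets $\gamma_0,\dots,\gamma_m$, and let $b\in\mathbf V_{\gamma_0}$ and $\varphi_i\in\mathbf V'_{\gamma_i^c}$. The *monomial field*
$$\mathbf v\longmapsto b\otimes\langle\varphi_1,\mathbf v\rangle\otimes\dots\otimes\langle\varphi_m,\mathbf v\rangle$$
is *adapted* to $\mathcal F$ if, for each $\beta\in\mathcal F$, one of $\beta,\beta^c$ lies in some $\gamma_i$ with $i\ge1$.

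By (2.1), adapted monomial fields preserve the $\mathcal F$-ranks.

An *$m$-frame* on $\beta\subset D$ is a family $x=(x_{i,j})_{1\le i\le m,\,j\in\beta}$ such that $x_{1,j},\dots,x_{m,j}\in V_j$ are independent for each $j$. We write $x_{i,\beta}=\bigotimes_{j\in\beta}x_{i,j}$.

**Theorem 6.2.** *Let $F$ be a homogeneous polynomial field of degree $m\ge1$, and assume $m<\dim V_j<\infty$ for all $j$. The following are equivalent.*

*(i) $F$ preserves the $\mathcal F$-ranks.*

*(ii) $F(\mathbf v)\in\mathbf Z_\beta(\mathbf v)$ for all $\beta\in\mathcal F$ and all $\mathbf v=\sum_{i=1}^mx_{i,D}$, where $x$ is an $m$-frame on $D$.*

*(iii) $F$ is a finite sum of monomial fields of degree $m$ adapted to $\mathcal F$.*

*Proof.* Only (ii)⇒(iii) needs proof. Let $\mathcal A_j$ be the space of $m$-linear maps $V_j^m\to V_j$. Then $\mathcal A_\beta=\bigotimes_{j\in\beta}\mathcal A_j$ is the space of $m$-linear maps $\mathbf V_\beta^m\to\mathbf V_\beta$. For $g\in\mathcal A_\beta$ write $g(x)=g(x_{1,\beta},\dots,x_{m,\beta})$, and put
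$$\mathcal B_\beta=\{g\in\mathcal A_\beta:\ g(x)\in\operatorname{span}\{x_{1,\beta},\dots,x_{m,\beta}\}\text{ for every $m$-frame }x\}.$$
This is the common kernel of the functionals $g\mapsto\eta(g(x))$, where $\eta\in\mathbf V_\beta^*$ vanishes on all $x_{i,\beta}$.

We use the following elementary fact twice. Suppose that two families of functionals on spaces $\mathcal A,\mathcal A'$ have common kernels $\mathcal B,\mathcal B'$. Then their tensor products have common kernel $\mathcal B\otimes\mathcal A'+\mathcal A\otimes\mathcal B'$.

*One factor.* For $1\le i\le m$, let $\mathcal A_{j,i}$ consist of the maps $(a_1,\dots,a_m)\mapsto\lambda\,a_i$, where $\lambda$ is a multilinear form in the other $m-1$ arguments. We claim that
$$\mathcal B_j=\mathcal A_{j,1}\oplus\dots\oplus\mathcal A_{j,m}.$$
For $g\in\mathcal B_j$ and independent arguments, there is a unique expansion $g(a)=\sum_i\lambda_i(a)a_i$. By Cramer's rule, $\lambda_i$ is a rational function whose denominator divides every maximal minor of the matrix $(a_1,\dots,a_m)$. Since $\dim V_j>m$, there are at least two such minors, and they are non-proportional irreducible polynomials. So $\lambda_i$ is a polynomial. By uniqueness, it is homogeneous of degree $0$ in $a_i$ and of degree $1$ in each other argument. Uniqueness also shows that the sum is direct.

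*Several factors.* We next claim that
$$\mathcal B_\beta=\bigoplus_{i=1}^m\ \bigotimes_{j\in\beta}\mathcal A_{j,i}. \tag{6.1}$$
The inclusion $\supset$ is clear. Let $g\in\mathcal B_\beta$ and $j\in\beta$. Frames are dense, so evaluations at frames separate the points of $\mathcal A_{\beta\setminus j}$. The elementary fact gives $g\in\mathcal B_j\otimes\mathcal A_{\beta\setminus j}$. Hence $g\in\bigotimes_{j\in\beta}\mathcal B_j$, and we can write
$$g=\sum_{f:\beta\to\{1,\dots,m\}}g_f,\qquad g_f\in\bigotimes_{j\in\beta}\mathcal A_{j,f(j)}.$$
At a frame $x$, the value $g_f(x)$ is a multiple of $\bigotimes_jx_{f(j),j}$. These tensors are independent, and the $x_{i,\beta}$ are those with $f$ constant. So $g_f=0$ for non-constant $f$, which proves (6.1).

*Conclusion.* Let $G\in\mathcal A_D$ be the symmetric map with $F(\mathbf v)=G(\mathbf v,\dots,\mathbf v)$. Let $x$ be an $m$-frame on $D$, let $\beta\in\mathcal F$, and put $X_\beta=\operatorname{span}\{x_{i,\beta}\}_i$. For non-zero scalars $t_i$, condition (ii) gives
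$$F\Bigl(\sum_it_ix_{i,D}\Bigr)\in X_\beta\otimes\mathbf V_{\beta^c}+\mathbf V_\beta\otimes X_{\beta^c}.$$
The coefficient of $t_1\cdots t_m$ is $m!\,G(x)$, and it lies in the same space. By the elementary fact,
$$G\in\mathcal B_\beta\otimes\mathcal A_{\beta^c}+\mathcal A_\beta\otimes\mathcal B_{\beta^c}. \tag{6.2}$$

Choose a complement $\mathcal A_{j,0}$ of $\mathcal B_j$ in $\mathcal A_j$. Decompose $G=\sum_fG_f$ according to
$$\mathcal A_D=\bigoplus_{f:D\to\{0,\dots,m\}}\ \bigotimes_{j\in D}\mathcal A_{j,f(j)}.$$
This decomposition does not depend on $\beta$. By (6.1) and (6.2), if $G_f\ne0$, then for every $\beta\in\mathcal F$ the map $f$ is constant and non-zero on $\beta$ or on $\beta^c$. Expanding in coordinates, $G_f(\mathbf v,\dots,\mathbf v)$ is a sum of monomial fields with $\gamma_i=f^{-1}(i)$. These are adapted to $\mathcal F$. ∎

Suppose that $\mathcal F$ contains the singletons. Then an adapted monomial field has either $\gamma_0=\emptyset$, or $\gamma_0=\{j\}$ and some $\gamma_i=j^c$. For $m=1$, the fields in Theorem 6.2 are therefore exactly the Laplacian-like maps.

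**Corollary 6.3.** *Assume $\dim V_j>m$ for all $j$, infinite dimensions being allowed. Let $F$ have degree at most $m$ and preserve the $\mathcal F$-ranks. Then each $F(\mathbf v)$ is a sum of values at $\mathbf v$ of adapted monomial fields of degree at most $m$.*

*Proof.* Choose a finite tensor subspace $\mathbf H$ containing $\mathbf v$ and $F(\mathbf v)$, with $\dim H_j>m$. For $\mathbf w\in\mathbf H$, the projection $P$ maps $\mathbf Z_\beta(\mathbf w)$ into the corresponding space computed in $\mathbf H$. So $P\circ F$ preserves the $\mathcal F$-ranks on $\mathbf H$. Apply Theorem 6.2 to its homogeneous components. ∎

The tree determines how far from linear the fields must be.

**Corollary 6.4.** *Let $d\ge3$, let $k=\max_\alpha\#\mathcal Q_\alpha$, and assume $\dim V_j\ge k$ for all $j$. The fields of degree at most $m$ that preserve the tree-based rank span $\mathbf Z(\mathbf v)$ at every $\mathbf v$ if and only if $m\ge k$.*

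*Proof.* Adapted monomial fields of degree $1$ span $\mathbf C_j(\mathbf v)$, and those of degree $\#\mathcal Q_\alpha$ with blocks $\mathcal Q_\alpha$ span $\mathbf C_\alpha(\mathbf v)$. By Proposition 3.3, degree $k$ suffices.

Conversely, note that $k\ge3$. Choose independent vectors $e_1,\dots,e_k$ in each factor, complete them to bases, and let $\mathbf v=\sum_{a=1}^ke_a\otimes\dots\otimes e_a$. If $\mathcal Q_\alpha=\{\beta_1,\dots,\beta_k\}$, then $\mathbf C_\alpha(\mathbf v)$ contains the basis tensor $\bigotimes_ae_a^{\otimes\beta_a}$, which has $k$ distinct indices. The value at $\mathbf v$ of an adapted monomial field of degree less than $k$ involves only basis tensors with at most $\max(2,k-1)=k-1$ distinct indices. Corollary 6.3 completes the proof. ∎

### 6.1 Homogeneity characterises trees

**Theorem 6.5.** *Assume that all $V_j$ are infinite-dimensional and that $\mathcal F$ contains the singletons. The following are equivalent.*

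*(i) There is a dimension partition tree $T_D$ such that $\mathcal F$ and $T_D\setminus\{D\}$ define the same bipartitions $\{\beta,\beta^c\}$.*

*(ii) Any two tensors in the same connected component of a set $\{\mathbf v:r_\beta(\mathbf v)=r_\beta\text{ for all }\beta\in\mathcal F\}$ are related by an element of $\operatorname{Aut}(\mathbf V_D,\mathcal F)$.*

*Proof.* Theorem 5.4(a) gives (i)⇒(ii). Say that $\beta$ and $\beta'$ *cross* if the four sets
$$\delta_1=\beta\cap\beta',\quad\delta_2=\beta\setminus\beta',\quad\delta_3=\beta'\setminus\beta,\quad\delta_4=(\beta\cup\beta')^c$$
are non-empty. If no two members of $\mathcal F$ cross, the sides of the bipartitions that do not contain $d$ are pairwise nested or disjoint. Together with $D$ and $\{d\}$, they form a tree as in (i). We therefore suppose that $\beta,\beta'\in\mathcal F$ cross, and we disprove (ii).

Let $\mathbf Z_{\mathcal F}(\mathbf v)=\bigcap_{\gamma\in\mathcal F}\mathbf Z_\gamma(\mathbf v)$. Let $\mathbf R(\mathbf v)\subset\mathbf Z_{\mathcal F}(\mathbf v)$ be the space of values at $\mathbf v$ of the polynomial fields preserving the $\mathcal F$-ranks. Each side of $\beta$ meets each side of $\beta'$. So in an adapted monomial field, one block $\gamma_i$ with $i\ge1$ contains three of the sets $\delta_a$. Corollary 6.3 and (2.1) give
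$$\mathbf R(\mathbf v)\subset\sum_{a=1}^4\mathbf V_{\delta_a}\otimes U_{\delta_a^c}(\mathbf v). \tag{6.3}$$

We claim that $\kappa(\mathbf v)=\dim\bigl(\mathbf Z_{\mathcal F}(\mathbf v)/\mathbf R(\mathbf v)\bigr)$ is invariant under every $\Phi\in\operatorname{Aut}(\mathbf V_D,\mathcal F)$. For $\gamma\in\mathcal F$, each element of $\mathbf Z_\gamma(\mathbf v)$ is the initial velocity of a curve $\bigl((\mathrm{id}+tA)\otimes(\mathrm{id}+tB)\bigr)\mathbf v$, whose $\gamma$-rank is constant for small $t$. The image of this curve under $\Phi$ lies in a finite tensor subspace and has the same $\gamma$-rank. Using also $\Phi^{-1}$, we see that $\Phi'(\mathbf v)$ maps $\mathbf Z_\gamma(\mathbf v)$ onto $\mathbf Z_\gamma(\Phi(\mathbf v))$. The push-forward by $\Phi$ therefore permutes the polynomial fields preserving the $\mathcal F$-ranks. So $\Phi'(\mathbf v)$ maps $\mathbf R(\mathbf v)$ onto $\mathbf R(\Phi(\mathbf v))$, and the claim follows.

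Choose $j_a\in\delta_a$. Let $\mathbf H\cong(\mathbb K^2)^{\otimes4}$ be a finite tensor subspace with $\dim H_{j_a}=2$ and all other factors of dimension $1$. Let $\mathcal O\subset\mathbf H$ be the open set on which the three $4\times4$ matricisations are invertible. All ranks are constant on $\mathcal O$.

For $\mathbf v\in\mathcal O$ we thus have $\mathbf H\subset\mathbf Z_{\mathcal F}(\mathbf v)$. The Laplacian-like maps give $\mathbf C_j(\mathbf v)\subset\mathbf R(\mathbf v)$. Proposition 3.3, applied to the Tucker tree, now yields
$$\mathbf Z_{\mathcal F}(\mathbf v)=\mathbf H+\mathbf R(\mathbf v).$$
Applying $P$ to (6.3), we obtain $\mathbf R(\mathbf v)\cap\mathbf H=\mathfrak g\mathbf v$, where $\mathfrak g=\bigoplus_a\mathfrak{gl}(H_{j_a})$. Hence
$$\kappa(\mathbf v)=16-\dim\mathfrak g\mathbf v,\qquad\mathfrak g\mathbf v=\mathbb K\mathbf v+\mathfrak{sl}_2^{\oplus4}\,\mathbf v.$$

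Consider
$$\mathbf v_0=\sum_{a,b=1}^2\bigl(2\,e_a\otimes e_b\otimes e_a\otimes e_b+e_a\otimes e_b\otimes e_b\otimes e_a\bigr).$$
Let $\sigma$ be the flip of $\mathbb K^2\otimes\mathbb K^2$ and $\omega=\sum_ae_a\otimes e_a$. The three matricisations of $\mathbf v_0$ are $2I+\sigma$, $2\omega\omega^T+\sigma$ and $\omega\omega^T+2\sigma$. They are invertible, so $\mathbf v_0\in\mathcal O$. For $A\in\mathfrak{sl}_2$, the element $(A,A,-A^T,-A^T)$ annihilates $\mathbf v_0$. Therefore $\dim\mathfrak g\mathbf v_0\le10$.

On the other hand, $\dim\mathfrak g\mathbf v$ takes its maximal possible value $13$ on a dense subset of $\mathbf H$. It is enough to find one complex tensor with this property. As in [14], identify $\mathfrak{sl}_2\oplus\mathfrak{sl}_2$ with $\mathfrak{so}_4$, so that $\mathfrak{sl}_2^{\oplus4}$ acts on $4\times4$ matrices by $M\mapsto AM-MB$ with $A,B$ skew-symmetric. For $M=\operatorname{diag}(1,2,3,4)$, the equation $AM-MB=\lambda M$ gives $\lambda=0$. For $a\ne b$ it gives $bA_{ab}=aB_{ab}$ and $aA_{ab}=bB_{ab}$, so $A=B=0$.

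Thus $\kappa$ is not constant on any ball around $\mathbf v_0$ in $\mathcal O$, and (ii) fails. ∎

### 6.2 On the exactness of the Dirac–Frenkel principle

The Dirac–Frenkel principle [4, 5, 11] replaces the equation $\dot{\mathbf u}=F(\mathbf u)$ by an evolution on $\mathcal{FT}_{\mathfrak r}$. The velocity at $\mathbf v$ is a best approximation of $F(\mathbf v)$ in the tangent space $\mathbf Z(\mathbf v)$. We call the principle *exact on $\mathcal{FT}_{\mathfrak r}$* if the approximation error vanishes at every point of this set.

**Corollary 6.6.** *Assume $1\le r<\dim V_j<\infty$ for all $j$, and let $r_\alpha=r$ for all $\alpha\in T_D\setminus\{D\}$. Let $F$ be a polynomial field of degree at most $r$. The Dirac–Frenkel principle is exact on $\mathcal{FT}_{\mathfrak r}$ if and only if $F$ is a sum of monomial fields adapted to $T_D\setminus\{D\}$. In that case it is exact for every tree-based rank.*

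*Proof.* A sum of adapted monomial fields gives exactness for every rank. Conversely, suppose that the principle is exact on the cone $\mathcal{FT}_{\mathfrak r}$. Then each homogeneous component $F_m$ is tangent to this cone, which contains all tensors $\sum_ix_{i,D}$ built from $r$-frames.

For any linear functional $\lambda$, the field $\lambda^{r-m}F_m$ satisfies condition (ii) of Theorem 6.2 in degree $r$, and hence condition (i). Choosing $\lambda(\mathbf v)\ne0$, we get $F_m(\mathbf v)\in\mathbf Z(\mathbf v)$ for all $\mathbf v\ne0$.

A product functional $\bigotimes_j\psi_j$ vanishes on $\mathbf Z(\bigotimes_jx_j)$ if $0\ne x_j\in\ker\psi_j$ for all $j$. So the constant term $F_0$ is zero. Theorem 6.2, applied to $F_1,\dots,F_r$, completes the proof. ∎
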